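\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{\sc Theorem}
\newtheorem{coll}{\sc Corollary}
\newtheorem{lemm}{\sc Lemma}
\renewcommand{\thelemm}{A.\arabic{lemm}}
\theoremstyle{definition}
\newtheorem{rema}{\sc Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bS}{\mathbf S}\newcommand{\bD}{\mathbf D}
\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\bJ}{\mathbf J}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bV}{\mathbf V}\newcommand{\bH}{\mathbf H}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bSig}{\boldsymbol\Sigma}\newcommand{\bGam}{\boldsymbol\Gamma}
\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}
\newcommand{\cT}{\mathcal T}\newcommand{\tends}{\rightsquigarrow}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE CORRECTED LIMIT THEOREM\\
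FOR A PARTIAL-LINEAR SINGLE-INDEX MODEL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\parbox{0.85\hsize}{\small
We give a short, self-contained derivation of the asymptotic distribution of
the two-stage estimator of Wang, Xue, Zhu and Chong (2010). Their main theorem
is false as stated, and its efficiency claim was withdrawn in 2011. We prove
its corrected form, for the same estimator, kernels and bandwidths, and
determine when the stated conclusion does hold. One expansion covers both
parametric components. It rests on the fact that the local linear smoother and
its transpose both act as conditional expectation given the index. The
smoother is never differentiated, and all uniformity comes from Bernstein's
inequality. Two explicit examples show that the corrections are necessary.}
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{{\it AMS subject classifications}. Primary 62G05; secondary 62G20.}
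\footnotetext{{\it Key words and phrases}. Estimating equation, local linear
smoothing, smoother matrix, two-stage estimation.}}

\section{Introduction}

Partial linear models [Speckman (1988)] and single-index models [H\"ardle,
Hall and Ichimura (1993)] both retain an unknown regression function while
requiring only low-dimensional smoothing. Their common extension is
\begin{equation}\label{model}
Y=Z^\top\theta_0+g(X^\top\beta_0)+e .
\end{equation}
Here $X\in R^p$ with $p\ge2$, $Z\in R^q$, the link $g$ is unknown, and
$\beta_0$ is a unit vector whose $r$th component is positive. The error $e$ is
independent of $(X,Z)$, with mean zero and variance $\sigma^2>0$. Estimators
were developed by Carroll, Fan, Gijbels and Wand (1997), Yu and Ruppert (2002),
Xia and H\"ardle (2006), and Liang, Liu, Li and Tsai (2010).

Wang, Xue, Zhu and Chong (2010), hereafter WXZC, start from a
$\sqrt n$-consistent estimate of the index, estimate $\theta_0$ by partial
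regression, and then solve an estimating equation for $\beta_0$. Their main
result, Theorem 2, asserts that
\begin{equation}\label{claim}
\sqrt n(\hat\beta-\beta_0)\stackrel{D}{\longrightarrow}
N(0,\sigma^2\bJ\bV^{-1}\bQ\bV^{-1}\bJ^\top),
\end{equation}
with matrices recalled in Section 2. This is false in general, so it cannot be
proved as stated. Li, Yang, Wang, Xue and Zhu (2011) corrected an error in
Lemma A.7 of WXZC and withdrew the claim of higher efficiency. We have seen only
the abstract of that note, and claim no priority for the corrected statement.

Our purpose is to prove the correct statement simply. Let $\bS$ be the smoother
matrix built from a trial index $\beta$. Each estimating function is a weighted
sum of residuals, $a^\top(\bI-\bS)(\bY-\bZ\theta)$. We leave $\bS$ as it is and
expand the responses around $g(X_i^\top\beta)$. We then move $\bI-\bS$ onto the
weights. Since $\bS^\top$ approximates conditional expectation given
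$X^\top\beta_0$, this centers the weights, and the score and the slope of the
estimating function can both be read off. The argument has three advantages.

\begin{enumerate}
\item One calculation treats $\theta_0$ and $\beta_0$ together. It needs three
lemmas, all proved here. The original argument treats the two parameters
separately and uses seven lemmas, two of them quoted from Zhu and Xue (2006).

\item It needs no derivative of the smoother with respect to $\beta$, and no
optimal uniform rates for the estimators of $g$ and $g'$. The interaction of
the noise in these two estimators is a single quadratic form, which we bound
through its largest coefficient.

\item It uses no smoothness of $E(Z|X^\top\beta_0)$ or $E(X|X^\top\beta_0)$,
and no dimension reduction model for $Z$.
\end{enumerate}

The underlying ideas have precedents. The calculus of smoother matrices is that
of Speckman (1988), and the centering of the weights is a sample version of the
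correction term of Newey (1994). That an error in the regressor acts like an
additional regression error is familiar from Mammen, Rothe and Schienle (2012).
Escanciano, Jacho-Ch\'avez and Lewbel (2014) give general uniform expansions of
weighted sums of kernel residuals. The closest theorem for a different
estimator is Theorem 1 of Liang et al.\ (2010), on profile least squares. It
assumes three derivatives of the link and of the index density, and a twice
differentiable kernel with compact support. None of these results is used
below.

Section 2 defines the estimators and states the results. Section 3 contains the
examples, and Section 4 proves the theorems. The three lemmas are in the
Appendix.

\section{Methodology and Main Results}

\subsection{Estimating procedures}

Let $(X_i,Y_i,Z_i)$, $1\le i\le n$, be independent observations from
(\ref{model}), stacked as the rows of $\mathbf X,\bY,\bZ$. Put
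$T=X^\top\beta_0$ and $T_i=X_i^\top\beta_0$. For a unit vector $\beta$, put
$t_i=X_i^\top\beta$.

Given $y\in R^n$, fit a line to the points $(t_j,y_j)$ by least squares with
weights $K(u_{ij})$, where $K$ is a kernel and $u_{ij}=(t_j-t_i)/b$. Let
$(\bS y)_i$ be its height at $t_i$ for the bandwidth $b=h$, and let $(\bD y)_i$
be its slope for $b=h_1$. Explicitly, define
$$
\bK_l=\Big(\frac{u_{ij}^lK(u_{ij})}{nb}\Big)_{i,j\le n},\qquad
s_l=\bK_l\mathbf 1\quad(l=0,1,2),\qquad \Delta=s_0s_2-s_1^2,
$$
where products and quotients of vectors are taken entrywise. Then
\begin{equation}\label{SD}
\begin{aligned}
\bS&=\diag(s_2/\Delta)\bK_0-\diag(s_1/\Delta)\bK_1 &&(b=h),\\
h_1\bD&=\diag(s_0/\Delta)\bK_1-\diag(s_1/\Delta)\bK_0 &&(b=h_1).
\end{aligned}
\end{equation}

Near $\beta_0$, a unit vector $\beta$ is a smooth function of the vector
$\beta^{(r)}$ obtained by deleting its $r$th component. Write
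$\bJ_\beta=\partial\beta/\partial\beta^{(r)}$ and $\bJ=\bJ_{\beta_0}$; these
matrices have rank $p-1$. The estimating functions are
\begin{align*}
R_1(\theta,\beta)&=\{(\bI-\bS)\bZ\}^\top(\bI-\bS)(\bY-\bZ\theta),\\
R_2(\theta,\beta)&=\bJ_\beta^\top\mathbf X^\top
 \diag\{\bD(\bY-\bZ\theta)\}(\bI-\bS)(\bY-\bZ\theta).
\end{align*}
The first stage supplies a unit vector $\hat\beta_0$. The second stage defines
$\hat\theta$, and then $\hat\beta$, by
\begin{equation}\label{ee}
R_1(\hat\theta,\hat\beta_0)=0,\qquad R_2(\hat\theta,\hat\beta)=0 .
\end{equation}
These are equations (2.6) and (2.10) of WXZC. As in that paper, the
$\sqrt n$-consistency of $\hat\beta_0$ is a hypothesis, and $\hat\beta$ is a
root within $O_P(n^{-1/2})$ of $\beta_0$, whose existence must be proved.

\subsection{Main results}

Let
$$
\Lambda=\begin{pmatrix}Z\\ g'(T)\bJ^\top X\end{pmatrix},\qquad
\tilde\Lambda=\Lambda-E(\Lambda|T),\qquad
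\bV=E\{g'(T)^2\bJ^\top XX^\top\bJ\}.
$$
In blocks of sizes $q$ and $p-1$, write
$$
\bH=E(\tilde\Lambda\tilde\Lambda^\top)
=\begin{pmatrix}\bSig&\bGam\\ \bGam^\top&\bQ\end{pmatrix},\qquad
U_n=\begin{pmatrix}U_{n1}\\U_{n2}\end{pmatrix}
=\frac1{\sqrt n}\sum_{i=1}^n\tilde\Lambda_ie_i,\qquad
R=\begin{pmatrix}R_1\\R_2\end{pmatrix}.
$$
The matrices $\bSig,\bQ,\bV$ are those of WXZC. The block
$\bGam=E\{g'(T)\operatorname{Cov}(Z,X|T)\}\bJ$ does not appear in their
results. We work under the following conditions.

\begin{enumerate}
\item[C1.] $X$ has compact support. For $\beta$ near $\beta_0$, $X^\top\beta$
has a density $f_\beta$ whose support is an interval $\cT_\beta$, on which it
is Lipschitz with a constant free of $\beta$. The density $f=f_{\beta_0}$ is
positive on $\cT=\cT_{\beta_0}$.
\item[C2.] $g'$ and $g''$ are bounded and continuous.
\item[C3.] $K$ is a bounded, symmetric, Lipschitz probability density with
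$\int u^2K(u)\,du<\infty$.
\item[C4.] $\sup_tE(\|Z\|^2|T=t)<\infty$ and $Ee^4<\infty$.
\item[C5.] $nh^4\to0$, $nhh_1^3/\log^2n\to\infty$ and $nh_1^5=O(1)$.
\item[C6.] $\bSig$ and $\bQ$ are positive definite.
\end{enumerate}

\begin{rema}
Conditions C3--C5 are equivalent to those of WXZC, and C2 is weaker than
theirs. Condition C1 spells out how we read their assumption of positive
Lipschitz densities: the supports are intervals and the Lipschitz constant is
common. Their C6 asks that $\bV$ be positive definite. Here $\bQ$ must take its
place, because $\bQ^{-1}$ occurs in the correct limit; their Theorem 3 also
inverts $\bQ$.
\end{rema}

The first theorem linearizes both estimating functions. Let $\delta$ be the
column vector formed from $\theta-\theta_0$ and $\beta^{(r)}-\beta_0^{(r)}$.

\begin{theo}\label{th1}
Under {\rm C1--C5}, for every $L>0$,
$$
\sup_{\|\delta\|\le Ln^{-1/2}}
\big\|n^{-1/2}R(\theta,\beta)-U_n+\bH\sqrt n\,\delta\big\|
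\stackrel{P}{\longrightarrow}0 .
$$
\end{theo}

The second is the corrected limit theorem.

\begin{theo}\label{th2}
Assume {\rm C1--C6} and $\hat\beta_0-\beta_0=O_P(n^{-1/2})$. There are
$\sqrt n$-consistent $\hat\theta$ and $\hat\beta$ that solve {\rm(\ref{ee})}
with probability tending to one. Any such solutions satisfy
\begin{align}
\sqrt n(\hat\theta-\theta_0)&=\bSig^{-1}\{U_{n1}
 -\bGam\sqrt n(\hat\beta_0^{(r)}-\beta_0^{(r)})\}+o_P(1),\label{exth}\\
\sqrt n(\hat\beta-\beta_0)&=\bJ\bQ^{-1}\{U_{n2}
 -\bGam^\top\sqrt n(\hat\theta-\theta_0)\}+o_P(1).\label{exbe}
\end{align}
They are therefore asymptotically normal whenever $U_n$ and
$\sqrt n(\hat\beta_0-\beta_0)$ are jointly so. If $\bGam=0$, then, whatever
the initial estimator,
\begin{equation}\label{normal}
\sqrt n(\hat\theta-\theta_0)\stackrel{D}{\longrightarrow}N(0,\sigma^2\bSig^{-1}),
\qquad
\sqrt n(\hat\beta-\beta_0)\stackrel{D}{\longrightarrow}
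N(0,\sigma^2\bJ\bQ^{-1}\bJ^\top).
\end{equation}
\end{theo}

This also settles how much of the original statement survives.

\begin{coll}\label{co1}
Under {\rm C1--C6}, {\rm(\ref{claim})} holds for every $\sqrt n$-consistent
initial estimator if and only if $\bGam=0$ and $\bV=\bQ$.
\end{coll}

\begin{rema}
The two discrepancies have separate sources. The proof of Lemma A.7 of WXZC
differentiates the fitted link through its evaluation point only, although the
weights also depend on $\beta$. This produces $\bV$ in place of $\bQ$. The
proof of their Lemma A.6 treats $Z-E(Z|T)$ as if it were centered given $X$,
which loses $\bGam$.
\end{rema}

\begin{rema}
The proof of (\ref{exbe}) applies to any $\sqrt n$-consistent $\hat\theta$,
including one computed with another bandwidth. If $\bH$ is positive definite,
the same proof gives a root of the joint equation $R=0$ with
$\sqrt n\,\hat\delta\stackrel{D}{\longrightarrow}N(0,\sigma^2\bH^{-1})$, in
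agreement with the covariance in Liang et al.\ (2010).
\end{rema}

\section{Two Examples}

Let $W$ be uniform on the unit sphere of $R^3$, let $\eta\sim N(0,1/3)$ and
$e\sim N(0,1)$, and take the three to be independent. Put
$$
X=(1,0,0)^\top+W,\qquad Z=X^\top\beta_Z+\eta,\qquad
\beta_0=(0,0,1)^\top,\qquad g(t)=t .
$$
For every unit $\beta$, the index $X^\top\beta$ is uniform on an interval of
length 2, and $E(X|T)=(1,0,T)^\top$. Take a Gaussian kernel, $h=n^{-1/3}$ and
$h_1=n^{-1/5}$. Then C1--C6 hold, as do all the conditions of WXZC, including
their model for $Z$. We have $r=3$, $\bQ=\diag(1/3,1/3)$ and
$\bV=\diag(4/3,1/3)$. Let $\hat\beta_1$ denote the first component of
$\hat\beta$.

First let $\beta_Z=\beta_0$, so that $\bGam=0$. By (\ref{normal}),
$\sqrt n\hat\beta_1$ has limiting variance $3$ for every $\sqrt n$-consistent
initial estimator. Formula (\ref{claim}) gives $3/16$.

Next let $\beta_Z=(1,0,0)^\top$, so that $\bSig=2/3$ and $\bGam=(1/3,0)$.
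Regress $Y$ linearly on $(1,Z,X)$, and let $\hat\beta_0$ be the normalized
coefficient of $X$. The sums $N_1=n^{-1/2}\sum_iW_{i1}e_i$ and
$N_2=n^{-1/2}\sum_i\eta_ie_i$ are asymptotically independent $N(0,1/3)$.
Rewriting the regression in the orthogonal variables $(1,\eta,W)$ shows that
the first component of $\sqrt n\hat\beta_0$ is $3(N_1-N_2)+o_P(1)$. Since
$U_{n1}=N_1+N_2$ and the first component of $U_{n2}$ is $N_1$, Theorem
\ref{th2} gives
$$
\sqrt n(\hat\theta-\theta_0)=3N_2+o_P(1),\qquad
\sqrt n\hat\beta_1=3(N_1-N_2)+o_P(1).
$$
The limiting variances are $3$ and $6$, twice those in (\ref{normal}). So
neither half of (\ref{normal}) holds in general without $\bGam=0$.

\section{Proofs of Theorems}

Fix $L$. The letters $c$ and $C$ denote positive constants that may change from
line to line, and $n$ is large. In the proof of Theorem \ref{th1} and in the
Appendix, all bounds are uniform over $\|\delta\|\le Ln^{-1/2}$ and $i\le n$.
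In particular, $|t_i-T_i|\le Cn^{-1/2}$. Condition C5 and the identity
$(nh_1^4)^3=(nhh_1^3)^4/(nh^4)$ give
\begin{equation}\label{bw}
h,h_1\in[n^{-2/5},Cn^{-1/5}],\qquad h_1^{-2}\log n=o(\sqrt n).
\end{equation}

Put $\zeta=1+\|Z\|$, $\be=(e_i)_{i\le n}$ and $\bg=(g(t_i))_{i\le n}$. The
\emph{design} is $(X_i,Z_i)_{i\le n}$. We identify a function of $(X,Z)$ with
the vector of its values on the design. For random $n$-vectors depending on
$\delta$, write $v\approx v'$ if
$$
\max_i|v_i-v_i'|=O_P(1)\quad\text{and}\quad
n^{-1}\sum_i|v_i-v_i'|=O_P(n^{-c})\ \text{ for some }c>0 .
$$
This relation is preserved by matrices with bounded absolute row and column
sums. Write $v\tends w$ if $v\approx w_n$ for nonrandom functions $w_n$ of
$(X,Z)$, free of $\delta$, such that $|w_n|\le C\zeta$ and $E(w_n-w)^2\to0$.
Both relations are linear.

\medskip
{\bf Proof of Theorem \ref{th1}.}
We work on the event of Lemma \ref{weights}(i), which depends only on the
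design. There the denominators in (\ref{SD}) are bounded below, so $R$ is
Lipschitz in $\delta$ with constant $O_P(n^C)$. We may therefore restrict
$\delta$ to a nonrandom grid whose size is a power of $n$. On this grid Lemma
\ref{max}(ii) applies, conditionally on the design.

Taylor's formula for $g(t_i)-g(T_i)$ gives
\begin{equation}\label{data}
\bY-\bZ\theta=\bg+\be-m,\qquad m_i=\Lambda_i^\top\delta+O(n^{-1}).
\end{equation}
Here $m$ is free of $\be$, $\|m\|=O_P(1)$ and $\sum_i|m_i|=O_P(\sqrt n)$. Fix a
component of $R$, and let $\lambda$ and $\tilde\lambda$ be the corresponding
components of $\Lambda$ and $\tilde\Lambda$. This component of $R$ equals
$(a+a')^\top(\bI-\bS)(\bg+\be-m)$, where
$$
\begin{array}{lll}
a=(\bI-\bS)\lambda, & a'=0 & \text{for }R_1,\\[2pt]
a=\diag(x)\bD(\bg-m),\quad & a'=\diag(x)\bD\be\quad & \text{for }R_2,
\end{array}
$$
and $x$ is a column of $\mathbf X\bJ_\beta$.

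In the first case, $a\tends\tilde\lambda$ by Lemma \ref{proj}. In the second,
Lemma \ref{weights}(i) shows that the entries of $\bD m$ are
$O_P(n^{-1/2}h_1^{-2})$ and that their mean absolute value is
$O_P(n^{-1/2}h_1^{-1})$, so $\bD m\approx0$. Lemma \ref{weights}(iv) and
$\bJ_\beta=\bJ+O(n^{-1/2})$ then give $a\tends\lambda$. In both cases
$|a_i|\le O_P(1)\zeta_i$ and, by Lemma \ref{proj},
$$
v:=(\bI-\bS)^\top a\tends\tilde\lambda .
$$
The chosen component of $R$ is
\begin{equation}\label{split}
v^\top(\be-m)+a'^\top(\bI-\bS)(\be-m)+(a+a')^\top(\bI-\bS)\bg .
\end{equation}

\emph{The first term.} Write $v=\tilde\lambda+(w_n-\tilde\lambda)+\rho$, where
$\rho\approx0$ is free of $\be$. The sum $(w_n-\tilde\lambda)^\top\be$ is free
of $\delta$ and has second moment $o(n)$. Lemma \ref{max}(ii) gives
$$
\rho^\top\be=O_P\big(\sqrt{n^{1-c}\log n}+n^{1/4}\log n\big)=o_P(\sqrt n).
$$
Also $\|v-\tilde\lambda\|\,\|m\|=o_P(\sqrt n)$. By (\ref{data}) and the law of
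large numbers,
$$
v^\top(\be-m)=\sum_i\tilde\lambda_ie_i-nE(\tilde\lambda\Lambda^\top)\delta
+o_P(\sqrt n).
$$
Since $E(\tilde\Lambda\Lambda^\top)=\bH$, this is the required expansion.

\emph{The second term.} By Lemma \ref{weights}(i), the entries of $\bD$ and of
$\bD^\top\diag(x)(\bI-\bS)$ are at most $C/(nh_1^2)$ in absolute value. Lemma
\ref{max}(ii) and (\ref{bw}) give
$$
\max_i|a_i'|=O_P\big(h_1^{-2}\sqrt{\log n/n}\big)=o_P(1),\qquad
a'^\top(\bI-\bS)\be=O_P(h_1^{-2}\log n)=o_P(\sqrt n).
$$
Moreover, $|a'^\top(\bI-\bS)m|\le C\max_i|a_i'|\sum_i|m_i|=o_P(\sqrt n)$.

\emph{The third term.} This is $o_P(\sqrt n)$ by Lemma \ref{weights}(iii),
because $|a_i+a_i'|\le O_P(1)\zeta_i$. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{th2}.}
Since $L$ is arbitrary, Theorem \ref{th1} may be evaluated at any
$\sqrt n$-consistent random point. The function $n^{-1}R_1(\cdot,\hat\beta_0)$
is affine. Apply the theorem at $\theta_0$, and at the points obtained by
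adding $n^{-1/2}$ to one of its coordinates. This shows that the slope tends to
$-\bSig$ in probability, and solving for the root gives (\ref{exth}).

For the existence of $\hat\beta$ we use the fixed point argument of Aitchison
and Silvey (1958). Let $\beta(z)$ be the unit vector near $\beta_0$ with
$\beta(z)^{(r)}=\beta_0^{(r)}+n^{-1/2}z$. Uniformly on $\|z\|\le L$,
$$
\Phi_n(z):=z+n^{-1/2}\bQ^{-1}R_2(\hat\theta,\beta(z))=z_n+o_P(1),
$$
where $z_n=\bQ^{-1}\{U_{n2}-\bGam^\top\sqrt n(\hat\theta-\theta_0)\}=O_P(1)$.
Given $\varepsilon>0$, we can therefore choose $L$ so that, for large $n$ and
with probability at least $1-\varepsilon$, $\Phi_n$ maps this ball continuously
into itself. By Brouwer's theorem it then has a fixed point, which gives a root
of $R_2(\hat\theta,\cdot)$. Thus a root with smallest $\|z\|$ is
$\sqrt n$-consistent. The same display shows that every $\sqrt n$-consistent
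root has $z=z_n+o_P(1)$, and the delta method gives (\ref{exbe}). The remaining
assertions follow from
$U_n\stackrel{D}{\longrightarrow}N(0,\sigma^2\bH)$. \hfill$\Box$

\medskip
{\bf Proof of Corollary \ref{co1}.}
Suppose that $\bGam z\ne0$. Adding $n^{-1/2}z$ to $\hat\beta_0^{(r)}$ shifts
$\sqrt n(\hat\beta-\beta_0)$, up to $o_P(1)$, by the nonzero vector
$\bJ\bQ^{-1}\bGam^\top\bSig^{-1}\bGam z$. So (\ref{claim}) cannot hold for both
initial estimators.

Now let $\bGam=0$, and note that $\bV\ge\bQ>0$. By (\ref{normal}),
(\ref{claim}) is equivalent to $\bV^{-1}\bQ\bV^{-1}=\bQ^{-1}$. This says that
the positive definite matrix $\bQ^{1/2}\bV^{-1}\bQ^{1/2}$ has square $\bI$,
that is, $\bV=\bQ$. \hfill$\Box$

\bigskip
\begin{center}\bf APPENDIX\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Conditions C1--C5 are assumed throughout. Lemma \ref{max} puts Bernstein's
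inequality in the form we need. Lemma \ref{weights} collects the bounds on the
local linear weights and on the bias. Lemma \ref{proj} identifies the action of
$\bS$ and $\bS^\top$.

\begin{lemm}\label{max}
Let $\tau$ range over a set whose size is at most a fixed power of $n$.

{\rm(i)} Let $\xi_1,\dots,\xi_n$ be independent processes with
$\sum_iE\xi_i(\tau)^2\le A$ for all $\tau$. Suppose that each
$\xi_i^*=\max_\tau|\xi_i(\tau)|$ has $L^\alpha$ norm at most $M$, where
$2\le\alpha\le\infty$. Then
$$
E\max_\tau\Big|\sum_i\{\xi_i(\tau)-E\xi_i(\tau)\}\Big|
\le C\big(\sqrt{A\log n}+Mn^{1/\alpha}\log n\big).
$$

{\rm(ii)} For nonrandom vectors $a(\tau)$ and matrices $\mathbf B(\tau)$ with
entries bounded by $M$,
\begin{align*}
E\max_\tau|a(\tau)^\top\be|
&\le C\big(\max_\tau\|a(\tau)\|\sqrt{\log n}+Mn^{1/4}\log n\big)
\le CM\sqrt{n\log n},\\
E\max_\tau|\be^\top\mathbf B(\tau)\be|&\le CMn\log n .
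\end{align*}
\end{lemm}

{\bf Proof.}
(i) For $\alpha=\infty$, Bernstein's inequality says that each centered sum
exceeds $x$ in absolute value with probability at most
$2\exp\{-x^2/(2A+4Mx/3)\}$. Take a union bound and integrate. For finite
$\alpha$, apply this case to $\xi_i1\{\xi_i^*\le\ell\}$ with
$\ell=Mn^{1/\alpha}$. The remainder contributes at most
$2\sum_iE\xi_i^*1\{\xi_i^*>\ell\}\le2nM^\alpha\ell^{1-\alpha}=2\ell$.

(ii) The linear bound is (i) with $\alpha=4$. The diagonal of the quadratic form
contributes at most $Mn\sigma^2$. For the rest we use the usual decoupling
identity [see Vershynin (2018), Section 6.1]: the off-diagonal part is four
times the average, over all $I\subset\{1,\dots,n\}$, of
$\sum_{i\in I}e_i\sum_{j\notin I}B_{ij}(\tau)e_j$. Apply the linear bound to the
outer sum given $(e_j)_{j\notin I}$, and then to the inner sums, indexed by
$(i,\tau)$. \hfill$\Box$

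\medskip
Because C3 allows heavy and irregular tails, we record two facts about $K$. Let
$K^*(u)=\sup_{|v-u|\le1}K(v)$. Around each $v$, the graph of $K$ lies above a
triangle of height $K(v)$ and half-base $cK(v)\le1$. Hence
$K^*(u)^2\le C\int_{u-2}^{u+2}K$, so $(1+u^2)K^*(u)^2$ is bounded and
integrable. The Cauchy--Schwarz inequality gives
$\int_{|u|>\ell}K^*\le C\ell^{-1/2}$. Taking $\ell=\varepsilon^{-2/3}$, we obtain
\begin{equation}\label{kern}
(1+|u|)K(u)\le C,\qquad
\int\min\{\varepsilon,K^*(u)\}\,du\le C\varepsilon^{1/3}.
\end{equation}

\begin{lemm}\label{weights}
Let $b$ be either $h$ or $h_1$.

{\rm(i)} With probability tending to one, the entries of $s_0$, $s_2$ and
$\Delta$ lie in $[c,C]$. On this event $\bK_0$, $\bK_1$, $\bS$ and $h_1\bD$
have bounded absolute row and column sums, and $|D_{ij}|\le C/(nh_1^2)$.

{\rm(ii)} $s_0\approx f(T)$ and $s_1\approx0$.

{\rm(iii)} $\sum_i\zeta_i|(\bg-\bS\bg)_i|=o_P(\sqrt n)$.

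{\rm(iv)} The entries of $\bD\bg$ are $O_P(1)$, and $\bD\bg\tends g'(T)$.
\end{lemm}

{\bf Proof.}
The endpoints of $\cT_\beta$ and $\cT$ differ by $O(n^{-1/2})$. Since $f$ is
bounded, so do the probabilities that $X^\top\beta$ and $T$ assign to any
interval. Averaging the densities over intervals of length $n^{-1/4}$ in
$\cT\cap\cT_\beta$ and using C1, we get
\begin{equation}\label{dens}
|f_\beta(s)-f(t)|\le C(n^{-1/4}+|s-t|),\qquad s\in\cT_\beta,\ t\in\cT .
\end{equation}
In particular, $c\le f_\beta\le C$ on $\cT_\beta$.

For a fixed bounded Lipschitz function $F$, we claim that
\begin{equation}\label{lln}
\sum_j(\bK_l)_{ij}F(t_i,t_j)
=\int u^lK(u)F(t_i,t_i+bu)f_\beta(t_i+bu)\,du
+O_P\Big(\sqrt{M_l\log n/n}\Big),
\end{equation}
where $M_0=M_1=b^{-1}$ and $M_2=b^{-2}$. By (\ref{bw}), these errors are
$O_P(n^{-c})$. To prove the claim, replace $t_i$ by a nonrandom $t$ in a bounded
interval. The sum becomes an average of independent terms whose mean is the
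integral. The terms have bounded absolute mean, and they are bounded by $CM_l$,
by (\ref{kern}) and $|t_j-t|\le C$. They are Lipschitz in $(t,\beta)$ with
constant $n^C$, so a grid of polynomial size suffices. Now apply Lemma
\ref{max}(i) with $\alpha=\infty$ and $A=CnM_l$.

(i) Take $F=1$. The interval $\cT_\beta$ contains $[t_i,t_i+c]$ or
$[t_i-c,t_i]$. So, up to $o_P(1)$, the matrix $(s_{k+l,i})_{k,l=0,1}$ is bounded
and dominates $c\int_0^{c/b}(1,\pm u)^\top(1,\pm u)K(u)\,du$ for one choice of
sign. The latter matrix has a positive definite limit, which proves the first
assertion. For $l=0,1$, the matrix $|\bK_l|$ of absolute values is symmetric,
has row sums at most $s_0+s_2$, and has entries at most $C/(nb)$. The other
assertions follow from (\ref{SD}).

(ii) Let $d(t)$ be the distance from $t$ to the nearer endpoint of $\cT$. If
$d(T_i)>b(1+|u|)$, then $t_i+bu\in\cT_\beta$, and so
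$|f_\beta(t_i+bu)-f_\beta(t_i)|\le Cb|u|$. By (\ref{lln}) and the symmetry of
$K$,
\begin{equation}\label{edge}
|s_{0i}-f_\beta(t_i)|+|s_{1i}|
\le Cb+C\psi(T_i)+O_P\Big(\sqrt{\log n/(nb)}\Big),
\end{equation}
where $\psi(t)=\int(1+|u|)K(u)1\{d(t)\le b(1+|u|)\}\,du$. The function $\psi$ is
bounded and free of $\delta$. Fubini's theorem, C3 and C4 give
$E\{\zeta\psi(T)\}\le Cb$. Together with (\ref{dens}), this proves (ii).

(iii) Take $F(t,s)=\int_0^1\{g'(t+y(s-t))-g'(t)\}\,dy$. This function is bounded
and Lipschitz, $|F(t,s)|\le C|s-t|$, and
$$
g(t_j)=g(t_i)+g'(t_i)(t_j-t_i)+bu_{ij}F(t_i,t_j).
$$
Let $\nu_l$ be the vector of sums on the left of (\ref{lln}). Then
$|\nu_1|\le Cbs_2$ and $|\nu_2|\le Cs_2$. A local linear fit reproduces linear
functions, so, with the respective bandwidths,
\begin{equation}\label{bias}
\bS\bg-\bg=h\,\frac{s_2\nu_1-s_1\nu_2}{\Delta},\qquad
\bD\bg-(g'(t_i))_{i\le n}=\frac{s_0\nu_2-s_1\nu_1}{\Delta}.
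\end{equation}
Thus $|(\bg-\bS\bg)_i|\le Ch(h+|s_{1i}|)$ on the event in (i). By (\ref{edge}),
the sum in (iii) is $O_P(nh^2+\sqrt{nh\log n})=o_P(\sqrt n)$.

(iv) Boundedness follows from (\ref{bias}). Since $s_1\approx0$, the same formula
gives $\bD\bg\approx g'(T)+\nu_2/s_2$. By (\ref{dens}),
$$
|f_\beta(t_i+bu)-f(T_i+bu)|\le Cn^{-1/4}+C1\{d(T_i+bu)\le Cn^{-1/2}\}.
$$
The integral of the indicator against $u^2K(u)\,du$ is bounded, is free of
$\delta$, and has expectation $O(n^{-1/2})$. Hence (\ref{lln}) gives
$$
\frac{\nu_2}{s_2}\approx
\frac{\int u^2K(u)F(T,T+bu)f(T+bu)\,du}{\int u^2K(u)f(T+bu)\,du}.
$$
The denominator is bounded below, as in (i). The numerator is at most
$C\int u^2K(u)\min(1,b|u|)\,du$ in absolute value, and this tends to zero.
\hfill$\Box$

\begin{lemm}\label{proj}
If $v\tends w$, then $\bS v\tends E(w|T)$ and $\bS^\top v\tends E(w|T)$.
\end{lemm}

{\bf Proof.}
Here $b=h$. Let $\omega$ be a nonrandom function of $(X,Z)$, possibly depending
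on $n$, with $|\omega|\le C\zeta$. Put $\bar\omega(t)=E(\omega|T=t)$ on $\cT$
and $\bar\omega=0$ elsewhere; this function is bounded by C4. We first show
that, for $\kappa(u)=K(u)$ or $\kappa(u)=|u|K(u)$,
\begin{equation}\label{conv}
\frac1{nh}\sum_j\kappa(u_{ij})\omega_j
=\int\kappa(u)(f\bar\omega)(T_i+hu)\,du+O_P(n^{-c}).
\end{equation}
Take nonrandom $t_0\in\cT$ and $t$ with $|t-t_0|\le Cn^{-1/2}$. Put
$u=(X^\top\beta-t)/h$ and $u_0=(T-t_0)/h$. Lemma \ref{max}(i) with $\alpha=2$,
$M=C/h$ and $A=Cn/h^2$, applied on a grid as before, shows that the sample mean
of $h^{-1}\kappa(u)\omega$ is uniformly within $O_P\{\log n/(h\sqrt n)\}$ of its
expectation. It remains to replace $u$ by $u_0$ in this expectation. We have
$|u-u_0|\le\varepsilon:=C/(h\sqrt n)\le1$ and
$$
|\kappa(u)-\kappa(u_0)|\le\varepsilon K(u_0)+(1+|u|)|K(u)-K(u_0)| .
$$
The first term contributes $O(\varepsilon)$. In the second, $|K(u)-K(u_0)|$ is
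bounded both by $K(u)+K(u_0)$ and by $C\min\{\varepsilon,K^*(u_0)\}$. By the
Cauchy--Schwarz inequality, the square of its contribution is at most
$$
Ch^{-1}E\big[(1+|u|)^2\{K(u)+K(u_0)\}\big]\cdot
h^{-1}E\big[\min\{\varepsilon,K^*(u_0)\}\omega^2\big]\le C\varepsilon^{1/3}.
$$
Here the first factor is bounded because $f_\beta$ and $f$ are, and the second
is controlled by C4 and (\ref{kern}). Setting $(t,t_0)=(t_i,T_i)$ and using
(\ref{bw}) proves (\ref{conv}). In particular, the entries of
$(|\bK_0|+|\bK_1|)\zeta$ are $O_P(1)$.

Both $\bS$ and $\bS^\top$ preserve $\approx$, so we may take $v=w_n$. By
(\ref{SD}) and Lemma \ref{weights}(i),(ii),
$$
\bS=\diag\{1/f(T)\}\bK_0+\mathbf E,\qquad
|\mathbf E|\le\diag(\rho)(|\bK_0|+|\bK_1|)\ \text{ entrywise},
$$
where $\rho=C\{|s_0-f(T)|+|s_1|\}\approx0$. The entries of $\mathbf Ew_n$ and
$\mathbf E^\top w_n$ are therefore $O_P(1)$. Their mean absolute values are at
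most $O_P(1)\,n^{-1}\sum_i\rho_i\zeta_i$, which is $O_P(n^{-c})$ by the
Cauchy--Schwarz inequality. So both vectors are $\approx0$. Since $\bK_0$ is
symmetric, (\ref{conv}) with $\omega=w_n$ and with $\omega=w_n/f(T)$ gives
$$
\bS w_n\approx\frac{\{K_h*(f\bar w_n)\}(T)}{f(T)},\qquad
\bS^\top w_n\approx(K_h*\bar w_n)(T),
$$
where $K_h=h^{-1}K(\cdot/h)$. The right sides are bounded nonrandom functions of
$T$, free of $\delta$. Because $c\le f\le C$ on $\cT$, Jensen's inequality gives
$\bar w_n\to\bar w$ in $L^2(dt)$. Convolution with $K_h$ is a contraction of
$L^2(dt)$ that converges strongly to the identity. Hence both right sides tend
to $E(w|T)$ in mean square. \hfill$\Box$

\bigskip
\begin{center}\bf REFERENCES\end{center}

\begin{description}
\item Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of
parameters subject to restraints. {\it Ann. Math. Statist.} {\bf 29} 813--828.

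\item Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized
partially linear single-index models. {\it J. Amer. Statist. Assoc.} {\bf 92}
477--489.

\item Escanciano, J. C., Jacho-Ch\'avez, D. T. and Lewbel, A. (2014). Uniform
convergence of weighted sums of non and semiparametric residuals for estimation
and testing. {\it J. Econometrics} {\bf 178} 426--443.

\item H\"ardle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in
single-index models. {\it Ann. Statist.} {\bf 21} 157--178.

\item Li, T.-T., Yang, H., Wang, J.-L., Xue, L.-G. and Zhu, L.-X. (2011).
Correction to ``Estimation for a partial-linear single-index model.''
{\it Ann. Statist.} {\bf 39} 3441--3443.

\item Liang, H., Liu, X., Li, R. and Tsai, C.-L. (2010). Estimation and testing
for partially linear single-index models. {\it Ann. Statist.} {\bf 38}
3811--3836.

\item Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression
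with nonparametrically generated covariates. {\it Ann. Statist.} {\bf 40}
1132--1170.

\item Newey, W. K. (1994). The asymptotic variance of semiparametric estimators.
{\it Econometrica} {\bf 62} 1349--1382.

\item Speckman, P. (1988). Kernel smoothing in partial linear models.
{\it J. Roy. Statist. Soc.} B {\bf 50} 413--436.

\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge
University Press, Cambridge.

\item Wang, J.-L., Xue, L., Zhu, L. and Chong, Y. S. (2010). Estimation for a
partial-linear single-index model. {\it Ann. Statist.} {\bf 38} 246--274.
Numbering refers to arXiv:0905.2042.

\item Xia, Y. and H\"ardle, W. (2006). Semi-parametric estimation of partially
linear single-index models. {\it J. Multivariate Anal.} {\bf 97} 1162--1184.

\item Yu, Y. and Ruppert, D. (2002). Penalized spline estimation for partially
linear single-index models. {\it J. Amer. Statist. Assoc.} {\bf 97} 1042--1054.

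\item Zhu, L. X. and Xue, L. G. (2006). Empirical likelihood confidence regions
in a partially linear single-index model. {\it J. Roy. Statist. Soc.} B {\bf 68}
549--570.
\end{description}

\end{document}
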